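# TRACKING AN AUTOREGRESSION WITH RANDOM WALK COEFFICIENTS WITHOUT A STABILITY ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the tracking of an autoregression whose coefficients follow a non-degenerate random walk with small step size $\gamma$, and may therefore leave the stability region. For Gaussian noise with known covariances we prove three results. (1) Wherever the roots lie, the Kalman filter has mean square error $O(\gamma)$ after a transient of length $1/\gamma$, on horizons of order $\gamma^{-2}$. Under weak mean reversion the bound holds at all later times. (2) If the order is at least two and the walk starts at a generic point with a real explosive dominant root, the error of recursive least squares does not tend to zero with $\gamma$, however its forgetting factors are chosen from past data. (3) The leading term of the optimal error covariance is determined for all but a vanishing fraction of such a horizon. It is the classical expression while the output is moderate, and a different one while the output is exponentially large.

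KEY WORDS  Tracking; Kalman filter; Least squares; Time-varying autoregression; Explosive roots

## 1. INTRODUCTION

Consider the autoregression with drifting coefficients

$$y_t=\varphi_t^T\theta_t+e_t,\qquad \varphi_t=(y_{t-1},\dots,y_{t-d})^T, \tag{1}$$

$$\theta_t=\theta_{t-1}+\gamma w_t,\qquad t\ge1,\quad 0<\gamma\le1, \tag{2}$$

where $\varphi_1$ is deterministic. We always assume the first of the following conditions, and often the second.

**(H)** $\{e_t\}$ and $\{w_t\}$ are zero-mean i.i.d. sequences, independent of each other and of $\theta_0$, with $\mathbb Ee_t^2=1$ and $\mathbb Ew_tw_t^T=Q>0$.

**(G)** In addition, $e_t$, $w_t$ and $\theta_0$ are Gaussian. A constant $\theta_0$ is allowed.

Under (G) the law of $\theta_t$ given $y_1,\dots,y_{t-1}$ is $N(\hat\theta_t,P_t)$ [1]. Its parameters are computed by the Kalman filter

$$\hat\theta_{t+1}=\hat\theta_t+g_t(y_t-\varphi_t^T\hat\theta_t)/s_t,\qquad s_t^2=1+\varphi_t^TP_t\varphi_t,\qquad g_t=P_t\varphi_t/s_t,$$

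$$P_{t+1}=P_t-g_tg_t^T+\gamma^2Q, \tag{3}$$

started from the mean and covariance of $\theta_1$. The usual alternative is recursive least squares (RLS) with forgetting factors $\lambda_t\in(0,1]$:

$$\theta_t^{\rm LS}=\theta_{t-1}^{\rm LS}+R_t^{-1}\varphi_t(y_t-\varphi_t^T\theta_{t-1}^{\rm LS}),\qquad R_t=\lambda_tR_{t-1}+\varphi_t\varphi_t^T. \tag{4}$$

Guo, Ljung and Priouret [2] showed that RLS with $\lambda_t=1-\mu$ has mean square error $O(\mu+\gamma^2/\mu)$, hence $O(\gamma)$ after tuning, and they identified the leading term. Other algorithms are treated in [3, 4]. This theory needs regressors with bounded moments. Such a hypothesis is not available for the dynamic model (1), (2), because the random walk enters the explosive region. Remark (d) in Section 2 of [2] already points to a difficulty with regressors generated by time-varying models. The vector form of (1), (2) is nevertheless a standard model in econometrics [5].

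The closest earlier results restrict the roots or the regressors. Guo [6, 7] bounded $P_t$ under a conditional excitation condition on $\varphi_t/(1+|\varphi_t|^2)^{1/2}$. Moulines, Priouret and Roueff [8] treated uniformly stable time-varying autoregressions. Giraitis, Kapetanios and Yates [9] used a random walk rescaled to be non-explosive. Andrews and Li [10] allowed a smoothly varying root to reach one, but not to exceed it. For constant coefficients, Lai and Wei [11] proved that least squares is consistent whatever the roots are.

We ask whether drifting coefficients can also be estimated whatever the roots are. They can, at the classical rate, but in general not by (4). The drift adds to $y_t$ a noise $\gamma w_t^T\varphi_t$ that grows with the signal, and this noise keeps exciting the modes that an explosion would otherwise hide.

Section 2 bounds $P_t/\gamma$. Section 3 gives the upper bound for the optimal estimator and the lower bound for RLS. Section 4 finds the limit of $P_t/\gamma$ in the Gaussian case.

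Throughout, $\mathcal F_t=\sigma\{\theta_0,e_k,w_k:k\le t\}$, and $|\cdot|$ is the Euclidean or operator norm. The positive constants $c,C$ may change from line to line and never depend on $\gamma$ or $t$.

## 2. THE UNIFORM BOUNDEDNESS OF $P_t/\gamma$

In this section and in Theorem 2 we allow the more general drift

$$\theta_t=\alpha\theta_{t-1}+\gamma w_t,\qquad 1-\gamma\le\alpha\le1. \tag{5}$$

The matrix $P_t$ is still defined by (3), with deterministic $P_1\ge\gamma^2Q$. Thus $P_t\ge\gamma^2Q$ for all $t$. Set

$$\sigma_t^2=1+\gamma^2\varphi_t^TQ\varphi_t=\operatorname{Var}(y_t\mid\mathcal F_{t-1}),\qquad \psi_t=\varphi_t/\sigma_t,\qquad \ell_t=1+\psi_t^TP_t\psi_t .$$

We need two lemmas, both proved in Appendix I. The first holds for arbitrary regressors.

**Lemma 1**

For every $t$,

$$\det P_{t+1}\le 3^d\det P_t/\ell_t,\qquad P_{t+1}\ge P_t/(3\ell_t),\qquad s_t^2\le\ell_t\sigma_t^2 .$$

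**Lemma 2**

There are $\delta>0$ and $\kappa_0\ge1$, depending only on $d$ and the noise laws, with the following property. For every $K\ge2$ and every $\mathcal F_{t-1}$-measurable unit vector $v$,

$$\mathbb P\Big\{\max_{1\le j\le d}|v^T\psi_{t+j}|\ge K^{-\kappa_0}\,\Big|\,\mathcal F_{t-1}\Big\}\ge\delta\quad\text{on }\{|\theta_{t-1}|\le K\}.$$

The coefficients enter the next theorem only through their size, measured by

$$\theta_t^*=\max_{1\le j\le t}\frac1j\sum_{k=t-j}^{t-1}|\theta_k| .$$

**Theorem 1**

Assume (1), (5), (H) and $\operatorname{tr}P_1\le p_0$. There are constants $C,\kappa$, depending only on $d$, $p_0$ and the noise laws, such that for all $\varphi_1$, all $K\ge2$ and all $t\ge1+1/\gamma$,

$$\mathbb P\{\operatorname{tr}P_t>C\gamma K^\kappa,\ \theta_t^*\le K\}\le C\exp\{-(K+\gamma^{-1})/C\}. \tag{6}$$

*Proof.* We combine a trace argument, as in [6], with the determinant counting familiar from least squares theory. Put $T_k=\operatorname{tr}P_k$, so that

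$$T_{k+1}=T_k-|g_k|^2+\gamma^2\operatorname{tr}Q. \tag{7}$$

Let $\kappa=2\kappa_0$ and $A=C_2K^\kappa$. The large constant $C_2$ is chosen last, and the constants $C$ in this proof do not depend on it. Suppose that

$$T_t>(1+2\operatorname{tr}Q)A\gamma,\qquad \theta_t^*\le K. \tag{8}$$

Let $s$ be the smallest index such that $T_k>A\gamma$ for $s\le k\le t$, and let $N=t-s$. If $s>1$, then (7) gives $T_s\le(1+\operatorname{tr}Q)A\gamma$, and hence $N\ge A/\gamma$. If $s=1$, then $N\ge1/\gamma\ge A/p_0$. In both cases, for large $C_2$,

$$N\ge\max\{1/\gamma,\,K,\,2(d+1)\},\qquad T_s\le CN. \tag{9}$$

Lemma 1 therefore yields

$$\sum_{k=s}^{t-1}\log\ell_k\le Nd\log3+\log\frac{\det P_s}{\det(\gamma^2Q)}\le CN. \tag{10}$$

Starting from $s$, form $B=\lfloor N/(d+1)\rfloor$ consecutive blocks $\{b,\dots,b+d\}$. For each block let $v$ be a unit eigenvector of $P_b$ for its largest eigenvalue. Given a constant $C_1\ge1$, call the block *successful* if $|\theta_{b-1}|>C_1K$, or if

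$$|v^T\psi_k|\ge(C_1K)^{-\kappa_0}\quad\text{for some }k\text{ in the block}. \tag{11}$$

For each fixed $s$, Lemma 2 and the Azuma–Hoeffding inequality show that fewer than $\delta B/2$ blocks succeed with probability at most $e^{-\delta^2B/2}$. The sum of these probabilities over the values of $N$ allowed by (9) has the form of the right side of (6). It remains to show that (8) is impossible when at least $\delta B/2$ blocks succeed.

By (8), at most $(N+1)/C_1$ blocks have $|\theta_{b-1}|>C_1K$. By (10), at most $CN/\log C_1$ blocks contain an index with $\ell_k>C_1$. Fix $C_1$ so large that at least $\delta B/4$ blocks satisfy (11) and have $\ell_k\le C_1$ throughout.

In such a block, with $k$ as in (11), equation (3) gives

$$|P_b|\,\psi_k^Tv=\psi_k^TP_kv+\sum_{j=b}^{k-1}(\psi_k^Tg_j)(g_j^Tv)-(k-b)\gamma^2\psi_k^TQv .$$

By Lemma 1,

$$|P_k\psi_k|=(s_k/\sigma_k)|g_k|\le C|g_k|,\qquad (\psi_k^Tg_j)^2\le\psi_k^TP_j\psi_k\le C\psi_k^TP_k\psi_k\le C .$$

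Also $|\psi_k|\le C/\gamma$. Hence

$$\sum_{j=b}^{b+d}|g_j|^2\ge cK^{-\kappa}T_b^2-C\gamma^2. \tag{12}$$

Since $T_b\ge\gamma^2\operatorname{tr}Q$, we have $T_j\le(d+2)T_b$ for $b\le j\le b+d+1$. For $s\le j<t$, (7) implies

$$\frac1{T_{j+1}}-\frac1{T_j}\ge\frac{|g_j|^2}{T_jT_{j+1}}-\frac{\operatorname{tr}Q}{A^2}.$$

Summing and using (12), we obtain for large $C_2$

$$\frac1{T_t}\ge N\Big(cK^{-\kappa}-\frac C{A^2}\Big)\ge\frac NA\ge\frac1{A\gamma}.$$

This contradicts (8). □

*Remarks and discussion*

(a) The normalization by $\sigma_t$ is essential. Lemma 3 below shows that, during an explosion, $\varphi_t/|\varphi_t|$ typically stays very close to a slowly moving line or plane. When that subspace is proper, the excitation condition of [6] cannot hold uniformly in $\gamma$.

(b) The proof uses the model only through Lemma 2. That lemma also holds for a vector autoregression $y_t=\Theta_t^T\varphi_t+e_t$ in which $e_t$ and the increments of $\operatorname{vec}\Theta_t$ have non-singular covariances. Take $Q=I$ in (3) and in $\sigma_t$, and read the coordinates $v_i$ in Appendix I as blocks. Theorem 1 therefore holds for such regressors too.

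## 3. UPPER AND LOWER BOUNDS FOR THE TRACKING ERROR

A law is *strongly log-concave* if its density is $\exp\{-c|x|^2-f(x)\}$ with $c>0$ and $f$ convex, possibly infinite.

**Theorem 2**

Assume (1), (5) and (H). Assume also either (G), or that $e_t$, $w_t$ and $\theta_0$ are strongly log-concave. Let $\hat\theta_t=\mathbb E[\theta_t\mid y_1,\dots,y_{t-1}]$. Then for all $t\ge1+1/\gamma$:

(i) if $\alpha=1$, then $\mathbb E|\hat\theta_t-\theta_t|^2\le C\gamma(1+\gamma^2t)^{\kappa/2}$;

(ii) if $\alpha=1-\gamma^2$, then $\mathbb E|\hat\theta_t-\theta_t|^2\le C\gamma$.

*Proof.* Under (G) the conditional covariance of $\theta_t$ satisfies (3) with $P_t-g_tg_t^T$ multiplied by $\alpha^2$. By monotonicity of the Riccati recursion it is at most $P_t$.

In the strongly log-concave case, the conditional density of $(\theta_0,\dots,\theta_t)$ is proportional to the product of the densities of $\theta_0$, of the increments $(\theta_k-\alpha\theta_{k-1})/\gamma$, and of the residuals $y_k-\varphi_k^T\theta_k$. It is therefore a log-concave function times the corresponding density for a Gaussian model with noise covariances $C$ and $CQ$. By the Brascamp–Lieb inequality [12], multiplying a Gaussian density by a log-concave function does not increase its covariance. So the conditional covariance is at most $CP_t$, with $P_1=I+\gamma^2Q$.

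Integrating (6) gives, for each $p\ge1$,

$$\mathbb E(\operatorname{tr}P_t/\gamma)^p\le C_p\big(1+\mathbb E(\theta_t^*)^{\kappa p}\big). \tag{13}$$

For $\alpha=1$, Doob's inequality and the Marcinkiewicz–Zygmund inequality bound every $L_p$-norm of $\theta_t^*$ by $C_p(1+\gamma^2t)^{1/2}$.

For $\alpha=1-\gamma^2$, write $\theta_t=\theta_t'+\alpha^t(\theta_0-\theta_0')$, where $\theta'$ is the stationary solution of (5). Its moments are bounded uniformly in $\gamma$. The dominated ergodic theorem then bounds the moments of $\theta_t^*$ uniformly in $t$ and $\gamma$. □

From now on we assume (2) and (G). Let $\iota=(1,0,\dots,0)^T$, and let $F(\theta)$ be the companion matrix with first row $\theta^T$, so that

$$\varphi_{t+1}=F(\theta_t)\varphi_t+\iota e_t .$$

Let $r(\theta)$ be the spectral radius of $F(\theta)$.

**Definition 1**

A vector $\theta$ is *regular* if $F(\theta)$ is invertible, $r(\theta)\ne1$, and the eigenvalues of maximal modulus are either one simple real eigenvalue or one simple pair $re^{\pm i\omega}$ with $\omega/\pi$ irrational.

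Almost every $\theta$ is regular, since the excluded root configurations are null sets and the coefficients are smooth functions of the roots.

Near a regular point, let $V(\theta)$ be the real invariant subspace of the dominant eigenvalues, and let $D(\theta)$ be the spectral projector onto it. Both depend smoothly on $\theta$. When a regular $\theta$ is fixed we write simply $F,r,V,D$, and constants may depend on $\theta$.

Put

$$n=\lfloor\gamma^{-3/2}\rfloor,\qquad t_1=\lceil|\log\gamma|^3\rceil,\qquad \nu_t=|e_t|+|w_t|.$$

In $n$ steps the filter forgets its initial condition, while the coefficients hardly move. Let $G_\gamma$ be the event that, for all $j,k\le\gamma^{-3}$,

$$\nu_k\le|\log\gamma|,\qquad |\theta_k-\theta_j|\le\gamma^{1/5}\ \text{ whenever }|k-j|\le n|\log\gamma| .$$

Gaussian tail bounds give $\mathbb P(G_\gamma)\to1$ as $\gamma\to0$. The next lemma is proved in Appendix II.

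**Lemma 3**

Let $\theta_0=\theta$ be regular. Suppose that $r>1$, or that $r<1$ and $|\varphi_1|\ge r^{-2n}$. Put $t_2=\gamma^{-3}$ in the first case and $t_2=n+1$ in the second.

There are $\varepsilon>0$ and $\Lambda>1$ such that the following holds with probability tending to one, uniformly in $\varphi_1$. For every $t\in[t_1,t_2]$ with $\max_{k<t}|\theta_k-\theta|\le\varepsilon$,

$$|(I-D(\theta_{t-1}))\varphi_t|\le\gamma M_t|\varphi_t|,\qquad M_t=C\Big(1+\sum_{i=1}^{t-1}\Lambda^{-i}\nu_{t-i}\Big), \tag{14}$$

and $|\varphi_t|\ge e^{cn}$ if also $t\ge n/3$.

We can now show that RLS fails in a setting where Theorem 2 gives the Kalman filter a mean square error $O(\gamma)$.

**Theorem 3**

Assume (G) and $d\ge2$. Let $\theta_0=\theta$ be regular, with a real dominant eigenvalue and $r>1$. Fix $\varphi_1$, $\theta_0^{\rm LS}$ and $R_0>0$. For every $T>0$ there is $c_T>0$ such that, for all sufficiently small $\gamma$,

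$$\mathbb E|\theta_t^{\rm LS}-\theta_t|^2\ge c_T,\qquad n\le t\le T\gamma^{-2},$$

for every choice of $\mathcal F_{k-1}$-measurable forgetting factors $\lambda_k\in(0,1]$. These may depend on $\gamma$.

*Proof.* We show that the last observation has an influence of order one on the estimate.

Let $A_t=\{\max_{k<t}|\theta_k-\theta|\le\varepsilon\}$, with $\varepsilon$ small. Work on the intersection of $A_t$, $G_\gamma$ and the event of Lemma 3. Put $u_k=\varphi_k/y_{k-1}$. Its first coordinate is one, and its second is $p_k=y_{k-2}/y_{k-1}$.

For $t_1\le k\le t$, (14) places $u_k$ within $C\gamma M_k$ of the eigenvector $(1,\rho_1^{-1},\dots,\rho_1^{1-d})^T$, where $\rho_1$ is the dominant eigenvalue of $F(\theta_{k-1})$. Hence there is $r_*>1$ such that

$$c\le|p_k|\le r_*^{-1},\qquad |u_{t-j}-u_t|\le\gamma H_j,\qquad H_j=C\sum_{k=t-j}^tM_k .$$

Here and below $j\le t-t_1$. Since $\mathbb EH_j^2\le Cj^2$ for $j\ge1$, the variable $H=\sum_{j\ge1}r_*^{-2j}(1+H_j)^2$ has bounded expectation.

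Define

$$\pi_0=1,\qquad \pi_j=\prod_{i=0}^{j-1}\lambda_{t-i}p_{t-i}^2,\qquad a=y_{t-1}R_t^{-1}\varphi_t,\qquad x_j=u_{t-j}^Ta .$$

Then $\pi_j\le\lambda_tr_*^{-2j}$ for $j\ge1$, and (4) gives

$$\sum_{j\ge0}\pi_jx_ju_{t-j}+\lambda_t\Delta a=u_t, \tag{15}$$

where $|\Delta|\le|R_{t_1-1}|/y_{t-1}^2\le e^{Ct_1-cn}$.

Fix a small $\eta>0$, and suppose that $|a|\le\eta/\gamma$ and $H\le\eta^{-1/2}$. Then $|x_j-x_0|\le\eta H_j$. The first coordinate of (15) gives

$$x_0\sum_{j\ge0}\pi_j\ge1-\eta H-o(1),$$

so $x_0\ge c$. Subtracting $p_t$ times the first coordinate of (15) from the second, we get

$$x_0\Big|\sum_{j\ge1}\pi_j(p_{t-j}-p_t)\Big|\le\lambda_t\gamma\,(\eta H+o(1)).$$

Since $\pi_1\ge c\lambda_t$, it follows for small $\gamma$ that

$$|p_t^{-1}-\bar p^{-1}|\le C\gamma\eta^{1/2},\qquad \bar p=\sum_{j\ge1}\pi_jp_{t-j}\Big/\sum_{j\ge1}\pi_j. \tag{16}$$

The factor $\lambda_tp_t^2$ cancels in $\bar p$, so $\bar p$ is $\mathcal F_{t-2}$-measurable. Given $\mathcal F_{t-2}$, the ratio $p_t^{-1}=y_{t-1}/y_{t-2}$ is Gaussian with standard deviation $\sigma_{t-1}/|y_{t-2}|\ge c\gamma$. Thus (16) has probability at most $C\eta^{1/2}$. By Markov's inequality, the same is true of $\{H>\eta^{-1/2}\}$.

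Consequently, on $A_t$ and outside an event of probability $C\eta^{1/2}+o(1)$,

$$\sigma_t|R_t^{-1}\varphi_t|\ge c\gamma|a|\ge c\eta .$$

The left side is $\mathcal F_{t-1}$-measurable. It is the conditional standard deviation of the conditionally Gaussian vector $\theta_t^{\rm LS}-\theta_{t-1}$ in the direction $R_t^{-1}\varphi_t$. Since $\theta_t-\theta_{t-1}\to0$ in probability,

$$\mathbb P\{|\theta_t^{\rm LS}-\theta_t|\le\eta^2,\ A_t\}\le C\eta^{1/2}+o(1),$$

uniformly in $t$ and in the forgetting factors. By Donsker's theorem, $\mathbb P(A_t)$ is bounded below for $t\le T\gamma^{-2}$ and small $\gamma$. Taking $\eta$ small finishes the proof. □

## 4. APPROXIMATION OF THE OPTIMAL ERROR COVARIANCE

For $\Gamma\ge0$, let

$$Q\#\Gamma=Q^{1/2}(Q^{-1/2}\Gamma Q^{-1/2})^{1/2}Q^{1/2}.$$

This is the unique solution $X\ge0$ of $XQ^{-1}X=\Gamma$, and it is monotone in $\Gamma$.

Fix a regular $\theta$. For $\rho>r$ put

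$$S_\rho=\sum_{j\ge1}\rho^{-2j}F^{j-1}\iota\iota^T(F^T)^{j-1},\qquad \Gamma_\rho=S_\rho^{-1}.$$

Write $\theta=-(c_1,\dots,c_d)^T$ and $c_0=1$. The classical formula for the inverse covariance matrix of a stable autoregression [13], applied to the coefficients $c_k\rho^{-k}$, gives

$$(\Gamma_\rho)_{ij}=\sum_{k=1}^{\min(i,j)}\big(\rho^{2k}c_{i-k}c_{j-k}-\rho^{2(i+j-d-k)}c_{d-i+k}c_{d-j+k}\big). \tag{17}$$

We use (17) to define $\Gamma_r$ as well. As $\rho\downarrow r$, the form $v^TS_\rho v$ increases to a limit $v^TS_rv$, which is finite exactly when $v\perp V$. Since $x^T\Gamma_\rho x=\max_v(2x^Tv-v^TS_\rho v)$, the matrix $\Gamma_r$ is the inverse of the form $S_r$ on $V^\perp$, extended by zero on $V$.

For $r<1$, $S_1$ is the stationary covariance of the regressor. The classical approximation [3, 4] is then $P_t\approx\gamma\Pi_0(\theta)$, where

$$\Pi_0(\theta)=Q\#\Gamma_1 .$$

To describe large outputs we introduce a model with frozen coefficients. Let $\chi=\dim V-1\in\{0,1\}$. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ in which $F/r$ is an isometry on $V$ and a strict contraction on $\ker D$. For $\bar u_0\in V$ with $\|\bar u_0\|=1$, set

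$$\bar u_t=(F/r)^t\bar u_0,\qquad q_{i,j}=\bar u_i^TQ\bar u_j,\qquad \zeta_t=w_t^T\bar u_t-\chi w_{t-1}^T\bar u_{t-2},$$

where $w_0,w_1,\dots$ are i.i.d. $N(0,Q)$. Starting from $\bar h_1=\operatorname{Var}\zeta_1$ and $\bar z_1=Z_1=Y_1=0$, define

$$\begin{aligned}
\bar h_{t+1}&=q_{t+1,t+1}+\chi\,(q_{t-1,t-1}-q_{t,t-1}^2/\bar h_t),&\quad \bar k_t&=\chi q_{t,t-1}/\bar h_t,\\
\bar z_{t+1}&=r^{-1}\big(F\bar z_t+(I-D)\iota\zeta_t\big),& Z_{t+1}&=\bar k_tZ_t+\bar z_{t+1},\\
Y_{t+1}&=\bar k_tY_t+\bar u_{t+1}-\chi\bar u_{t-1}.
\end{aligned} \tag{18}$$

If $\chi=1$, consecutive vectors $\bar u_t$ are uniformly non-parallel. So in both cases there is $c_*<1$ such that

$$\chi|q_{t,t-1}|/h\le c_*(q_{t-1,t-1}/q_{t,t})^{1/2}\qquad\text{for all }h\ge q_{t,t}. \tag{19}$$

By induction $\bar h_t\ge q_{t,t}$. Thus (19) bounds $|\bar k_t|$, and its square bounds the derivative of the map $\bar h_t\mapsto\bar h_{t+1}$. Products of these bounds telescope. Therefore all the recursions (18) are exponentially stable.

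The following lemma is proved in Appendix III.

**Lemma 4**

As $L\to\infty$, the averages over $1\le t\le L$ of

$$Z_tZ_t^T/\bar h_t,\qquad Z_tY_t^T/\bar h_t,\qquad Y_tY_t^T/\bar h_t$$

converge in mean square, uniformly in $\bar u_0$, to constant matrices $J$, $0$ and $J'$. The limits do not depend on $\bar u_0$, and the range of $J'$ lies in $V$. For $v\perp V$,

$$v^TJv=\lim_{L\to\infty}L^{-1}\operatorname{tr}\big(\Omega_L^{-1}B_L\Omega_LB_L^T\big)\ \ge\ v^TS_rv, \tag{20}$$

with equality if the dominant eigenvalue is real. Here $\Omega_L$ is the tridiagonal covariance matrix of $(\zeta_1,\dots,\zeta_L)$. The matrix $B_L$ is strictly lower triangular Toeplitz, with $r^{-j}v^TF^{j-1}\iota$ on its $j$th subdiagonal.

Let $\Gamma_+$ be the inverse of the form $J$ on $V^\perp$, extended by zero on $V$, and put

$$\Pi_+(\theta)=Q\#\Gamma_+ .$$

By (20), $\Pi_+(\theta)\le Q\#\Gamma_r$, with equality when the dominant eigenvalue is real.

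**Theorem 4**

Assume (G). Let $\theta_0=\theta$ be regular, and start (3) from any $P_1\ge\gamma^2Q$ with $\operatorname{tr}P_1\le p_0$. Then, as $\gamma\to0$:

(i) if $r<1$ and $|\varphi_1|\le r^{-n/4}$, then $P_{n+1}/\gamma\to\Pi_0(\theta)$ and $\mathbb P\{|\varphi_{n+1}|\le1/\gamma\}\to1$;

(ii) if $r>1$, or if $r<1$ and $|\varphi_1|\ge r^{-2n}$, then $P_{n+1}/\gamma\to\Pi_+(\theta)$ and $\mathbb P\{|\varphi_{n+1}|>1/\gamma\}\to1$.

The matrices converge in $L_p$ for every finite $p$. All the limits are uniform in $\varphi_1$ and $P_1$.

*Proof.* By (13) it suffices to prove convergence in probability. Put $X_t=P_t/\gamma$. By Theorem 1 and a union bound, we may work on the part of $G_\gamma$ where $|X_t|\le C$ for $n/3\le t\le n+1$.

We write $\tilde O(x)$ for a quantity bounded by $Cx|\log\gamma|^C$, and $\simeq$ for equality up to $\tilde O(\gamma^{1/5})$. We treat (ii) first, and assume also the conclusions of Lemma 3. Below, $n/3+3\le t\le n$.

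*Step 1: the regressors.* Put $u_t=\varphi_t/\|\varphi_t\|$. By (14),

$$u_t\simeq Du_t,\qquad \|\varphi_{t+1}\|/\|\varphi_t\|\simeq r,\qquad u_{t+1}\simeq Fu_t/r. \tag{21}$$

For $\theta'$ near $\theta$, let $x^2+f_1(\theta')x+f_2(\theta')$ be $x^{1-\chi}$ times the characteristic polynomial of $F(\theta')$ on $V(\theta')$. Thus $f_2(\theta)=\chi r^2$. Define

$$z_t=\frac{\varphi_t+f_1(\theta_{t-1})\varphi_{t-1}+f_2(\theta_{t-1})\varphi_{t-2}}{\gamma\|\varphi_t\|}.$$

Up to $\tilde O(\gamma\|\varphi_t\|)$, the numerator is this polynomial evaluated at $F(\theta_{t-1})$ and applied to $\varphi_{t-2}$. That matrix annihilates $V(\theta_{t-1})$, so (14) gives $z_t=\tilde O(1)$.

Next use $F(\theta_t)-F(\theta_{t-1})=\gamma\iota w_t^T$. With $f_i=f_i(\theta_{t-1})$,

$$\begin{aligned}\gamma\|\varphi_{t+1}\|z_{t+1}={}&\gamma\|\varphi_t\|F(\theta_{t-1})z_t+\gamma\iota\,(w_t^T\varphi_t-f_2w_{t-1}^T\varphi_{t-2})\\&+(f_1(\theta_t)-f_1)\varphi_t+(f_2(\theta_t)-f_2)\varphi_{t-1}+\tilde O(1).\end{aligned}$$

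Apply $I-D$ and divide by $\gamma\|\varphi_{t+1}\|$. By (21) the second line becomes negligible, and

$$(I-D)z_{t+1}\simeq r^{-1}\big[F(I-D)z_t+(I-D)\iota\,(w_t^Tu_t-\chi w_{t-1}^Tu_{t-2})\big]. \tag{22}$$

*Step 2: the gain.* Put

$$U_t=P_tu_t/\gamma^2,\qquad h_t=s_t^2/(\gamma\|\varphi_t\|)^2,\qquad A_t=P_t/\gamma^2-U_tU_t^T/h_t .$$

Then $h_t\ge u_t^TQu_t$, $A_t\ge0$ and $P_{t+1}/\gamma^2=A_t+Q$. Equation (3) reads

$$X_{t+1}=X_t+\gamma\,(Q-U_tU_t^T/h_t). \tag{23}$$

The vector $A_tu_t=U_t/s_t^2$ is $O(e^{-cn})$, because $|U_t|\le C/\gamma$ and $|\varphi_t|\ge e^{cn}$. Using this at time $t-1$, we also obtain

$$A_tu_{t-1}=Qu_{t-1}-U_t\,u_t^TQu_{t-1}/h_t+O(e^{-cn}).$$

By the definition of $z_{t+1}$,

$$u_{t+1}=\gamma z_{t+1}+O(1)\,u_t-\chi_tu_{t-1},$$

where $\chi_t\simeq\chi$, and $\chi_t=0$ if $\chi=0$. Substitute this in $U_{t+1}=(A_t+Q)u_{t+1}$, and note that $\gamma A_t=X_{t+1}-\gamma Q$. The result is

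$$U_{t+1}\simeq k_tU_t+X_{t+1}z_{t+1}+Q(u_{t+1}-\chi u_{t-1}),\qquad k_t=\chi_tu_t^TQu_{t-1}/h_t. \tag{24}$$

In the seminorm defined by $A_t$, the vector $\gamma z_{t+1}$ has size $\tilde O(\gamma^{1/2})$ and $u_t$ is exponentially small. The same substitution therefore gives

$$h_{t+1}\simeq u_{t+1}^TQu_{t+1}+\chi\big[u_{t-1}^TQu_{t-1}-(u_t^TQu_{t-1})^2/h_t\big]. \tag{25}$$

By (21), the bound (19) holds for the actual vectors $u_t$, with a slightly larger $c_*<1$. So (24) is exponentially stable, and $U_t=\tilde O(1)$ for $t\ge n/2$.

It follows that $X_{t+1}u_t$ and $X_{t+1}u_{t-1}$ are $\tilde O(\gamma)$. By (21), the vectors $u_t,\dots,u_{t-\chi}$ approximate a well-conditioned basis of $V$. Hence

$$X_{t+1}D\simeq0. \tag{26}$$

In particular, $z_{t+1}$ may be replaced by $(I-D)z_{t+1}$ in (24).

*Step 3: averaging.* Consider a block of length $L=\lfloor\gamma^{-1/20}\rfloor$ following a time $b>n/2$. Run the frozen model from $\bar u_0=Du_b/\|Du_b\|$, with noises $w_b,w_{b+1},\dots$. These noises are independent of $\bar u_0$.

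For $j\le L$, (21) and (23) give

$$u_{b+j}=\bar u_j+\tilde O(L\gamma^{1/5}),\qquad X_{b+j}=X_b+\tilde O(L\gamma).$$

Thus (22), (24) and (25) are small perturbations of the exponentially stable recursions (18), and

$$|h_{b+j}-\bar h_j|+|U_{b+j}-X_bZ_j-QY_j|=\tilde O(L\gamma^{1/5}+e^{-cj}).$$

By Lemma 4, the block average of $U_tU_t^T/h_t$ is $X_bJX_b+QJ'Q$ plus an error. On the event under consideration, the expected size of this error tends to zero uniformly in $b$.

Fix $T$. Sum (23) over the last $T/\gamma$ steps before $n+1$, and rescale time by $\gamma$. Uniformly for $0\le\tau\le T$,

$$X(\tau)=X(0)+\int_0^\tau(Q_V-XJX)\,d\tau'+o_{\mathbb P}(1),\qquad Q_V=Q-QJ'Q. \tag{27}$$

Multiplying (27) on the right by $D$ and using (26) shows that the deterministic matrix $Q_V$ vanishes on $V$. Let the columns of $V_0$ be a basis of $V$. Since $J'$ is symmetric with range in $V$, this forces

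$$Q_V=Q-QV_0(V_0^TQV_0)^{-1}V_0^TQ .$$

So $Q_V$ is positive definite on $V^\perp$. Moreover $Q_VQ^{-1}Q_V=Q_V$, so its inverse on $V^\perp$ is the compression of $Q^{-1}$.

By (26), (27) and Gronwall's inequality, $X(T)$ is within $o_{\mathbb P}(1)$ of a solution at time $T$ of

$$\dot X=Q_V-XJX\quad\text{on }V^\perp .$$

The initial value is non-negative and bounded independently of $T$. Both $Q_V$ and $J$ are positive definite on $V^\perp$. Hence these solutions converge uniformly, as $T\to\infty$, to the positive solution of $XJX=Q_V$. That equation is equivalent to $XQ^{-1}X=\Gamma_+$. Letting $\gamma\to0$ and then $T\to\infty$ proves the limit in (ii). The claim about $\varphi_{n+1}$ is part of Lemma 3.

*Step 4: case (i).* On $G_\gamma$, a product of $j$ of the matrices $F(\theta_k)$, $k\le n$, has norm at most $Cr^{0.9j}$. Thus $\varphi_t=\tilde O(1)$ for $n/3\le t\le n+1$, and

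$$X_{t+1}=X_t+\gamma\,(Q-X_t\varphi_t\varphi_t^TX_t)+\tilde O(\gamma^2).$$

In each block, $\varphi_{b+j}$ differs by $\tilde O(\gamma^{1/5}+e^{-cj})$ from the autoregression with constant coefficient $\theta$, started at zero. Its sample covariance converges to $S_1$. Step 3 now applies with $V=\{0\}$, $J=S_1$ and $Q_V=Q$. □

We finally follow the random walk over a period in which it may enter and leave the stability region. Since $\theta_t$ is almost surely regular for $t\ge1$, we may define

$$\hat\Pi_t=\begin{cases}\Pi_0(\theta_t)&\text{if }r(\theta_t)<1\text{ and }|\varphi_t|\le1/\gamma,\\ \Pi_+(\theta_t)&\text{otherwise.}\end{cases}$$

**Theorem 5**

Assume (1), (2) and (G), with any $\varphi_1$ and any fixed Gaussian law for $\theta_0$. For all $T>0$ and $p\ge1$,

$$\lim_{\gamma\to0}\ \gamma^2\sum_{1+1/\gamma\le t\le T/\gamma^2}\mathbb E\,|\gamma^{-1}P_t-\hat\Pi_t|^p=0 .$$

*Proof.* Where they are defined, $\Pi_0$ and $\Pi_+$ are at most $Q\#\Gamma_{\max(1,r)}$, which grows polynomially in $|\theta|$. Together with (13), this bounds all moments of the summands. It therefore suffices to prove convergence in probability when $t$ is chosen uniformly from $[T_0\gamma^{-2},T\gamma^{-2}]$, for each fixed $T_0\in(0,T)$.

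Put $k=t-n-1$. The laws of $\theta_k$ are tight and have uniformly bounded densities. Also $\operatorname{tr}P_{k+1}\le1$ with probability tending to one. Call $k$ *transitional* if

$$r(\theta_k)<1,\qquad r(\theta_k)^{-n/4}<|\varphi_{k+1}|<r(\theta_k)^{-2n}.$$

If $k$ is not transitional, apply Theorem 4 conditionally on $\mathcal F_k$. That theorem holds for almost every $\theta_k$, uniformly in the other initial data, so dominated convergence applies. It gives the required limit, with $\theta_k$ in place of $\theta_t$ in the definition of $\hat\Pi_t$.

The increment $\theta_t-\theta_k$ is independent of $\theta_k$ and tends to zero in probability. By continuity of translation in measure, $f(\theta_t)-f(\theta_k)\to0$ in probability for each measurable $f$. So $\theta_k$ may be replaced by $\theta_t$.

It remains to show that transitional times are rare. At an arbitrarily small cost in probability, we count only those at which $\theta_k$ lies in the compact set $\{\varepsilon\le r\le1-\varepsilon\}$. On $G_\gamma$, compactness gives

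$$|F(\theta_{k+j})\cdots F(\theta_{k+1})|\le C\,r(\theta_k)^{0.9j},\qquad j\le n|\log\gamma| .$$

After such a time $k$ we therefore have $\varphi_{k+j+1}=\tilde O(1)$ for $3n\le j\le n|\log\gamma|$, and none of these times $k+j$ is counted. Each interval of length $n|\log\gamma|$ thus contains at most $3n$ counted times. Their proportion tends to zero. □

*Remark.* Let $d=2$ and $Q=I$, with real roots $\rho_1,\rho_2$ and $|\rho_1|>|\rho_2|$. Formula (17) gives

$$\Pi_+=\Big(\frac{\rho_1^2-\rho_2^2}{1+\rho_1^2}\Big)^{1/2}\begin{pmatrix}1&-\rho_1\\-\rho_1&\rho_1^2\end{pmatrix}.$$

So the order $\gamma$ in Theorem 2 cannot be improved in the explosive region, and some dependence on the size of $\theta$ is necessary in Theorem 1.

For $|\rho_1|<1$ this matrix has rank one, whereas $\Pi_0$ has rank two. The same stable coefficients can thus be tracked with two different accuracies, depending on whether an earlier explosion has died out.

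## 5. CONCLUSIONS

Theorems 1 and 2 show that a non-degenerate random drift supplies the excitation needed to track it, without any condition on the roots. Theorems 4 and 5 extend the covariance approximation of [2–4] to the optimal filter for a model that generates its own unbounded regressors. For a real dominant root, the classical formula survives with the unit circle replaced by the circle through that root. Theorem 3 shows that the corresponding extension for forgetting factor RLS is false.

The filter analysed here uses the true $\gamma$ and $Q$. The exact limits are proved for scalar Gaussian autoregressions, without a rate of convergence. The performance of a filter with a misspecified drift covariance remains to be determined.

## APPENDIX I: PROOFS OF LEMMAS 1 AND 2

*Lemma 1.* Drop the index $t$, and put $B=\gamma^2Q$ and $M=(P^{-1}+\psi\psi^T)^{-1}$. We claim that

$$M/3\le P_{t+1}\le3M .$$

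Both $P^{-1}$ and $\psi\psi^T$ are at most $B^{-1}$, so $B\le2M$. Since $\sigma\ge1$,

$$P_{t+1}=(P^{-1}+\varphi\varphi^T)^{-1}+B\le3M.$$

For the other inequality use

$$x^TP_{t+1}^{-1}x=\min_k\big\{(x-k)^T(P^{-1}+\varphi\varphi^T)(x-k)+k^TB^{-1}k\big\}.$$

For $k=B\varphi\varphi^Tx/\sigma^2$ we have $(\varphi^T(x-k))^2+k^TB^{-1}k=(\psi^Tx)^2$. Also

$$(x-k)^TP^{-1}(x-k)\le2x^TP^{-1}x+2k^TB^{-1}k.$$

Thus $P_{t+1}^{-1}\le3M^{-1}$, which proves the claim. The lemma follows from $\det M=\det P/\ell$, $M\ge P/\ell$ and $s^2=1+\sigma^2(\ell-1)$. □

*Lemma 2.* Given $\mathcal F_{t-1}$, the variable $y_t/\sigma_t$ is a constant plus a linear form in $(e_t,w_t)$ of variance one. These forms make up a compact family, and none is almost surely constant. Hence there are $c_0,\delta\in(0,1)$ such that

$$\mathbb P\{|y_t-b|\ge c_0\sigma_t\mid\mathcal F_{t-1}\}\ge2\delta \tag{28}$$

for every $\mathcal F_{t-1}$-measurable $b$.

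Choose $M$ so that the event $\{|e_k|+|w_k|\le M,\ t\le k\le t+d\}$ has probability at least $1-\delta$. Let $\bar y_k$ be the noise-free continuation of the data before time $t$, with the constant coefficient $\theta_{t-1}$. On this event, for $t\le k\le t+d$,

$$|\theta_k-\theta_{t-1}|\le\gamma K^C,\qquad |\varphi_k|\le K^C(1+|\varphi_t|).$$

Induction in (1) then gives

$$\sigma_k\le H\sigma_t,\qquad |y_k-\bar y_k|\le H\sigma_t,\qquad H=K^C .$$

Let $\eta=c_0/(2dH)$, and let $j$ maximize $\eta^j|v_j|$. Then $|v_j|\ge\eta^d/\sqrt d$, and $|v_i|\le\eta|v_j|$ for $i<j$. For a suitable $\mathcal F_{t-1}$-measurable $b$,

$$v^T\varphi_{t+j}=v_j(y_t-b)+\sum_{i<j}v_i(y_{t+j-i}-\bar y_{t+j-i}).$$

By (28), with conditional probability at least $\delta$ the right side has modulus at least $c_0|v_j|\sigma_t/2$, and $\sigma_{t+j}\le H\sigma_t$. Then

$$|v^T\psi_{t+j}|\ge\frac{c_0\eta^d}{2\sqrt d\,H}\ge K^{-\kappa_0}$$

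for a sufficiently large $\kappa_0$. □

## APPENDIX II: PROOF OF LEMMA 3

We use an invariant cone. Take the norm $\|\cdot\|$ of Section 4, and choose $r_0<r_1<r_2<r$ such that $\|Fx\|\le r_0\|x\|$ on $\ker D$. We may assume that $r_0>1$ if $r>1$, and that $r_0>r^{3/2}$ if $r<1$. Put $\beta_t=1$ in the first case and $\beta_t=r_0^{t-n-1}$ in the second. Then $\beta_{t+1}\le r_0\beta_t$, and $\beta_t\ge1$ for $t\le t_2$.

Define

$$x_t=D(\theta_{t-1})\varphi_t,\qquad \xi_t=\varphi_t-x_t,\qquad a_t=\|x_t\|,\qquad b_t=\|\xi_t\|+\beta_t/\gamma .$$

We have

$$x_{t+1}=F(\theta_t)D(\theta_t)\varphi_t+D(\theta_t)\iota e_t, \tag{29}$$

and the same formula for $\xi_{t+1}$ with $I-D(\theta_t)$ in place of $D(\theta_t)$. For small $\varepsilon$ and $\gamma$, on $G_\gamma$ and while the coefficients remain within $\varepsilon$ of $\theta$, it follows that

$$a_{t+1}\ge r_2a_t-C\gamma\nu_tb_t,\qquad b_{t+1}\le r_1b_t+C\gamma\nu_ta_t .$$

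Fix $\Lambda\in(1,r_2/r_1)$. For small $\gamma$,

$$a_t\le b_t\ \Longrightarrow\ a_{t+1}/b_{t+1}\ge\Lambda a_t/b_t-C\gamma\nu_t, \tag{30}$$

$$a_t\ge b_t\ \Longrightarrow\ b_{t+1}/a_{t+1}\le\Lambda^{-1}b_t/a_t+C\gamma\nu_t,\quad a_{t+1}\ge r_1a_t. \tag{31}$$

If $r<1$, invertibility of $F$ also gives

$$\|\varphi_t\|\ge e^{-Ct_1}r^{-2n}\gg\beta_t/\gamma,\qquad t\le t_1. \tag{32}$$

By (31), the region $\{a_t\ge b_t\}$ is invariant. Suppose that it is entered before time $t_1/2$. Iterating the first inequality in (31) then gives (14). The second gives the exponential lower bound on $|\varphi_t|$, using (32) and $r_1>r^{3/2}$ when $r<1$. It remains to show that this entry occurs with probability tending to one.

We first check that the noise reaches the dominant subspace. Let $D'[w]$ be the derivative of $D$ at $\theta$ in the direction $w$. Let $l$ be a left eigenvector of $F$ for a dominant eigenvalue $\rho_1$. Controllability of $(F,\iota)$ gives $l^T\iota\ne0$, so $D\iota\ne0$. Differentiating $DF=FD$ gives

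$$l^TD'[w](\rho_1I-F)\xi=(l^T\iota)\,w^T\xi$$

for $\xi$ in the complexification of $\ker D$. On that space $\rho_1I-F$ is invertible. Hence, for $\xi\in\ker D$, the linear map $w\mapsto FD'[w]\xi$ has norm at least $c\|\xi\|$.

Now fix a constant $M$, and suppose that $t\le t_1$ and $a_t<M\gamma b_t$. For bounded $\nu_t$, Taylor expansion of (29) yields

$$x_{t+1}=Fx_t+\gamma FD'[w_t]\xi_t+D\iota e_t+o(\gamma b_t).$$

The part that is linear in $(w_t,e_t)$ has norm at least $c(\gamma\|\xi_t\|+1)\ge c'\gamma b_t$, where (32) is used if $r<1$. Also $b_{t+1}\le Cb_t$. Since the noise is a non-degenerate Gaussian vector, $a_{t+1}\ge M\gamma b_{t+1}$ has conditional probability at least some $\delta(M)>0$.

Once $a/b\ge M\gamma$, require that the following noise sizes $\nu$ be at most $1,2,3,\dots$ respectively. This has probability at least $\prod_{i\ge1}\mathbb P(\nu_1\le i)>0$. By (30), until the ratio $a/b$ reaches one, its value after $j$ further steps is at least

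$$\gamma\Lambda^j\Big(M-C\sum_{i\ge1}i\Lambda^{-i}\Big)\ge\gamma\Lambda^j,$$

provided that $M$ was chosen large.

So a trial of length $O(|\log\gamma|)$ produces entry with conditional probability bounded below, as long as the bounds defining $G_\gamma$ have held up to its start. The number of disjoint trials before $t_1/2$ tends to infinity. The probability that $G_\gamma$ holds and all trials fail therefore tends to zero. □

## APPENDIX III: PROOF OF LEMMA 4

By exponential stability of (18), the quantities $\bar h_t$, $Y_t$ and $\mathbb EZ_tZ_t^T$ differ by $O(e^{-ct})$ from continuous functions of $\bar u_t$. These functions are obtained by starting the recursions in the remote past.

If $\chi=1$, then $\bar u_t$ follows an irrational rotation. Averages of continuous functions of $\bar u_t$ therefore converge uniformly to constants. If $\chi=0$, then $\bar u_t=\pm\bar u_0$, and the quadratic expressions do not depend on the sign.

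The process $Z_t$ is centred Gaussian with exponentially decaying covariances. So the averages in the lemma have variance $O(1/L)$, and the mixed average has mean zero. Since $Y_t\in V$, the first assertions follow.

The only non-zero covariances of $\zeta$ are

$$\operatorname{Var}\zeta_t=q_{t,t}+\chi q_{t-2,t-2},\qquad \operatorname{Cov}(\zeta_{t+1},\zeta_t)=-\chi q_{t,t-1}.$$

Thus the innovations of $\zeta$ satisfy $\tilde\zeta_{t+1}=\bar k_t\tilde\zeta_t+\zeta_{t+1}$ and have variances $\bar h_t$. Let $W$ be the matrix that maps $(\zeta_t)_{t\le L}$ to $(\tilde\zeta_t/\bar h_t^{1/2})_{t\le L}$. Then $W^TW=\Omega_L^{-1}$, and (19) bounds $|W|$ uniformly in $L$.

For $v\perp V$, (18) gives $(v^TZ_t/\bar h_t^{1/2})_{t\le L}=WB_L\zeta$. Taking the expected squared norm proves the equality in (20). If $\chi=0$, then $\Omega_L$ is a multiple of the identity, and the limit is $v^TS_rv$.

In general, replace $B_L$ by the circulant matrix $B_L'$ with the same first column. The entries of that column decay exponentially, so the change is bounded in the Frobenius norm $|\cdot|_F$. The matrices $\Omega_L$ and $\Omega_L^{-1}$ are bounded, so the limit in (20) is unchanged.

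Schur's inequality states that the squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues, with equality for normal matrices. Since $B_L'$ is normal and similar to $\Omega_L^{-1/2}B_L'\Omega_L^{1/2}$,

$$L^{-1}\big|\Omega_L^{-1/2}B_L'\Omega_L^{1/2}\big|_F^2\ \ge\ L^{-1}|B_L'|_F^2\ \longrightarrow\ v^TS_rv .$$

This proves the inequality in (20). □
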